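# The Best Worst-Case Tail Rate of Preconditioned PDHG for Piecewise-Linear Total Variation Problems on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Primal-Dual Hybrid Gradient method (PDHG) contains the Alternating Direction Method of Multipliers (ADMM) as one choice of its two preconditioners. Liu, Xu, and Yin obtained large speedups from this choice and raised the question of better ones. We determine how much any choice can achieve for anisotropic total variation on a graph with separable piecewise-linear data terms. The preconditioners may be dense, but they are fixed, independent of the data term, and satisfy the usual convergence condition. We measure the asymptotic rate in the worst case over data terms and starting points.

On every connected graph, the best squared convergence factor is $1-1/\Theta(\Lambda)$, where $\Lambda$ is a logarithmically weighted version of the maximum number of leaves in a spanning tree. On a square image with $n$ pixels, the best diagonal preconditioners need $\Theta(n^2)$ iterations per digit and ADMM needs $\Theta(n)$. No choice beats ADMM by more than a factor $6+o(1)$. On a path, ADMM still needs $\Theta(n)$ iterations, while an explicit choice needs $\Theta(\log^2 n)$, which is optimal.

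These counts assume exact subproblems. If the dual subproblem of ADMM is replaced by $p$ epochs of proximal block-coordinate descent without over-relaxation, the worst case on images costs $\Omega(n^2)$ epochs per digit for every $p$.

## 1. Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, incidence matrix $D$, and edge weights $w_e>0$. We study the problem

$$\underset{x\in\mathbb R^V}{\text{minimize}}\quad \sum_{i\in V}f_i(x_i)+\sum_{e\in E}w_e|(Dx)_e|,\tag{1.1}$$

where each $f_i$ is convex and piecewise linear. Graph cuts have this form. So does *weighted TV-$L^1$ denoising*, in which $f_i(t)=\lambda_i|t-b_i|$ with $\lambda_i\ge0$.

PDHG [3] is a standard method for (1.1), and its main weakness is a slow tail. Liu, Xu, and Yin [11] address this weakness with a pair of preconditioners $(M_1,M_2)$ and call the resulting method PrePDHG. They show that $M_2=DM_1^{-1}D^T$ minimizes an ergodic upper bound, and that $M_1=\frac1\tau I$ then gives ADMM. Their inexact version, iPrePDHG, replaces the dual subproblem by $p$ epochs of block-coordinate descent (BCD). They suggest that other pairs may need fewer iterations than ADMM, and this is the first of their open questions [11, Secs. 3.2 and 5]. We ask how short the tail can be made by the best possible pair.

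### 1.1. Background

Diagonal preconditioners for PDHG were proposed in [16]. For smooth, strongly convex problems, [4] selects a metric by optimizing a tight rate bound. In [6], non-diagonal preconditioning gives bounds at fixed accuracy that do not depend on the grid size.

The tail on polyhedral problems depends on the active faces. For two subspaces, the rate of Douglas–Rachford splitting is the cosine of their Friedrichs angle [1], and this extends locally to nondegenerate polyhedral problems [10]. For linear programs, [12] treats degenerate solutions through a local sharpness constant. In [5], restarted PDHG is analyzed on totally unimodular programs by bounding inverses of submatrices. These papers take the metric as given.

The closest works concern preconditioners for total variation on graphs. Forest preconditioners with optimal condition number are constructed in [14]. In [18], a local rate analysis is used to rebuild the preconditioner from the current active set. To our knowledge, no earlier work bounds the tail rate of (1.1) for all fixed pairs $(M_1,M_2)$, or identifies the best rate they can attain.

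Our proofs borrow several classical tools. The use of Hilbert's matrix in the lower bound comes from the theory of triangular truncation [8]; see [13] for related factorization norms of set systems. The upper bound uses the Rademacher–Menshov dyadic decomposition in its form for square variation [9]. Lemma 3.8(i) is a simple variant of the leaf bounds in [7].

### 1.2. Contributions

We measure a pair by its *tail complexity* $T=1/(1-\rho^2)$, where $\rho$ is the worst asymptotic convergence factor over all data terms and starting points. For large $T$, one more digit costs about $4.6\,T$ iterations.

Our main result (Theorems 3.7 and 3.9) is that, for every connected graph and all edge weights,

$$\frac{\Lambda(G)}{330}\ \le\ \inf_{M_1\succ0,\ M_2\succeq DM_1^{-1}D^T}T(M_1,M_2)\ \le\ 224\,\Lambda(G).\tag{1.2}$$

Here $\Lambda(G)$ is the combinatorial quantity of Definition 2.3. The upper bound is achieved with an explicit sparse $M_1$.

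We also treat diagonal preconditioners and iPrePDHG. The table lists $T$ for signals and images. Its last row concerns the ADMM pair with inner stepsize at most $1/(2\tau)$.

| Method | Path, $n$ vertices | Square grid, $n$ pixels |
|---|---|---|
| PDHG, or the best diagonal pair | $\Theta(n^2)$ | $\Theta(n^2)$ |
| ADMM, any $\tau$ | exactly $n$ | exactly $n$ |
| The best pair | $\Theta(\log^2n)$ | between $(\frac16-o(1))n$ and $n$ |
| iPrePDHG, $p$ epochs | at least $n^2/(4p)$ | at least $n^2/(16p)$ |

Thus the answer to the question of [11] depends on the graph. ADMM is optimal up to a constant on images, and far from optimal on signals.

These lower bounds use weighted TV-$L^1$ instances. On images, the bound $\Omega(n)$ also holds for the unit-weight model tested in [11], with three gray levels. For weighted instances, choosing among $m$ pairs after seeing the data still leaves $T=\Omega(n/\log(2m))$.

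The lower bound in (1.2) holds even though exact subproblem solutions are granted for free. The upper bound shows that it is sharp. We do not claim that the corresponding subproblems are cheap.

### 1.3. Organization

Section 2 collects notation and two classical facts. Section 3 first expresses the tail complexity through norms of projections, then proves (1.2), and finally treats diagonal preconditioners and iPrePDHG. Section 4 specializes to images, and Section 5 concludes. Three proofs are deferred to the appendices.

## 2. Preliminaries

For $M\succeq0$, let $\|x\|_M^2=x^TMx$. When $M\succ0$, we also write $\|P\|_M$ for the induced operator norm, so that $\|ab^T\|_M=\|a\|_M\|b\|_{M^{-1}}$. The coordinate vectors are $\delta_i$, and $\mathbf 1_C$ is the indicator vector of $C$. We identify $\mathbb R^{\mathcal J}$ with the vectors supported on $\mathcal J$. An edge $e=(i,j)$ has $(Dx)_e=x_i-x_j$. If $z_e$ is read as a flow from $i$ to $j$, then $D^Tz$ is the net outflow.

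A *rooted forest* $F$ is a spanning forest of $G$ with one root in each tree. The vertex sets of its trees are its *clusters*. Any partition of $V$ into connected sets, with any choice of roots, arises in this way. When we specify only some clusters, the others are single vertices.

Let $r(i)$ be the root of the cluster containing $i$, and define

$$(P_Fx)_i=x_{r(i)},\qquad K(M)=\max_F\|P_F\|_M^2 .$$

The matrix $P_F$ is a nonzero projection. For $y\in\mathbb R^E$, let $(S_Fy)_i$ be the sum of the $y_e$ along the path in $F$ from $r(i)$ to $i$, with signs chosen so that

$$S_FD=I-P_F.\tag{2.1}$$

**Lemma 2.1** (Kato's identity; see [17]). *If $M\succ0$, $P^2=P$, and $P\ne0,I$, then $\|I-P\|_M=\|P\|_M$.*

**Lemma 2.2** (Hilbert's inequality). *For $M\succ0$ and vectors $a_0,\dots,a_t,b_1,\dots,b_t$,*

$$\sum_{k=0}^t\sum_{j=1}^t\frac{\langle a_k,b_j\rangle}{k-j+1/2}\le\pi\Big(\sum_k\|a_k\|_M^2\Big)^{1/2}\Big(\sum_j\|b_j\|_{M^{-1}}^2\Big)^{1/2}.$$

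*Proof.* The numbers $1/(d+1/2)$, $d\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi e^{-\mathrm i\varphi/2}$ on $(0,2\pi)$. Hence the matrix with entries $1/(k-j+1/2)$ has norm at most $\pi$. Apply this to each coordinate of $M^{1/2}a_k$ and $M^{-1/2}b_j$, and use Cauchy–Schwarz. ∎

We now define the graph parameter in (1.2).

**Definition 2.3** (Comb number). A *comb* in $G$ consists of a nonempty connected vertex set, the *handle*, and vertex-disjoint paths outside it, the *teeth*. The first vertex of each tooth is adjacent to the handle. Set

$$\Lambda(G)=\max_{\text{combs}}\ \sum_{i=1}^q\log_2^2(1+t_i),$$

where $t_1,\dots,t_q$ are the numbers of vertices in the teeth.

Let $\ell(G)$ be the maximum number of leaves in a spanning tree. For $n\ge3$,

$$\ell(G)\le\Lambda(G)\le\ell(G)\log_2^2n.\tag{2.2}$$

Indeed, the leaves of a spanning tree are the teeth of a comb, and a comb with $q$ teeth extends to a spanning tree with at least $q$ leaves. For a path, taking an endpoint as the handle shows that $\log_2^2n\le\Lambda\le2\log_2^2n$.

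## 3. Main results

The graph and its edge weights are fixed in this section, and the preconditioners may depend on both. An *instance* is a data term $f(x)=\sum_if_i(x_i)$ that satisfies the following assumption.

**Assumption 1.**

1. Each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed, convex, and piecewise linear with finitely many pieces.
2. Problem (1.1) has a minimizer.

Since the total variation is finite everywhere, a primal-dual solution then exists.

### 3.1. Preconditioned PDHG and its tail

Let $Z=\{z\in\mathbb R^E:|z_e|\le w_e\text{ for all }e\}$. A *run* of PrePDHG is a sequence satisfying

$$\begin{aligned}
x^{k+1}&=\operatorname*{arg\,min}_x\ \Big\{f(x)+\langle Dx,z^k\rangle+\tfrac12\|x-x^k\|_{M_1}^2\Big\},\\
z^{k+1}&\in\operatorname*{arg\,min}_{z\in Z}\ \Big\{-\langle z,D(2x^{k+1}-x^k)\rangle+\tfrac12\|z-z^k\|_{M_2}^2\Big\}.
\end{aligned}\tag{3.1}$$

For $\theta\in(0,1]$, we call $(M_1,M_2)$ *$\theta$-admissible* if

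$$M_1\succ0,\qquad M_2\succeq\theta DM_1^{-1}D^T.$$

The usual convergence condition [11, (3.5)] is the case $\theta=1$, which we call *admissible*. Allowing $\theta=\frac12$ makes our lower bounds cover the condition [11, (3.18)] as well.

The matrix $M_2$ may be singular. All solutions of the $z$-subproblem have the same $M_2z$, and $\ker M_2\subseteq\ker D^T$. Therefore the choice among them does not affect the $x$-iterates.

**Definition 3.1** (Tail complexity). For a run, let $\rho=\limsup_k\|x^{k+1}-x^k\|^{1/k}$. Its *tail complexity* is $1/(1-\rho^2)$ if $\rho<1$, and $+\infty$ otherwise. We write $T(M_1,M_2)$ for the supremum over all instances and runs of (3.1).

Slow runs will be found near solutions of the following kind.

**Definition 3.2** (Strict solution). A pair $(x^\star,z^\star)$ is a *strict solution with free sets* $\mathcal I\subseteq E$ and $\mathcal J\subseteq V$ if the following hold.

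1. For $e\in\mathcal I$, we have $(Dx^\star)_e=0$ and $|z_e^\star|<w_e$. For $e\notin\mathcal I$, we have $(Dx^\star)_e\neq0$ and $z^\star_e=w_e\operatorname{sign}(Dx^\star)_e$.
2. For $i\in\mathcal J$, $f_i$ is affine near $x_i^\star$ with slope $-(D^Tz^\star)_i$. For $i\notin\mathcal J$, we have $-(D^Tz^\star)_i\in\operatorname{int}\partial f_i(x_i^\star)$.
3. Every component of $(V,\mathcal I)$ contains a vertex outside $\mathcal J$.

**Lemma 3.3.** *Let $(M_1,M_2)$ be $\theta$-admissible, and let an instance have a strict solution with free sets $\mathcal I,\mathcal J$. Define*

$$\psi(u)=\sup_{v\in\mathbb R^{\mathcal I}}\big\{2\langle v,Du\rangle-\|v\|_{M_2}^2\big\}.$$

*For every nonzero $u\in\mathbb R^{\mathcal J}$, the instance has a run with tail complexity at least $\|u\|_{M_1}^2/\psi(u)$. Moreover,*

$$\psi(u)\le\|x\|_{M_1}^2/\theta\qquad\text{whenever }(Dx)_{\mathcal I}=(Du)_{\mathcal I}.\tag{3.2}$$

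*Proof.* Let $B=D_{\mathcal{IJ}}$, $\bar M_1=(M_1)_{\mathcal{JJ}}$, and $\bar M_2=(M_2)_{\mathcal{II}}$. Condition 3 makes $B$ injective, and $\theta$-admissibility gives $\ker\bar M_2\subseteq\ker B^T$. Hence $\psi(u)=u^TB^T\bar M_2^\dagger Bu$ is positive definite on $\mathbb R^{\mathcal J}$.

Let $\bar u$ minimize $\psi(u)/\|u\|_{M_1}^2$ there, with minimum $\sigma^2$, where $\sigma>0$. With $\bar v=\bar M_2^\dagger B\bar u/\sigma$, we have

$$B\bar u=\sigma\bar M_2\bar v,\qquad B^T\bar v=\sigma\bar M_1\bar u.\tag{3.3}$$

Every run has tail complexity at least $1$, so we may assume $\sigma<1$. The recursion

$$\alpha_{k+1}=\alpha_k-\sigma\beta_k,\qquad\beta_{k+1}=\beta_k+\sigma(2\alpha_{k+1}-\alpha_k)$$

has the nonreal eigenvalues $1-\sigma^2\pm\mathrm i\sigma\sqrt{1-\sigma^2}$, whose squared modulus is $1-\sigma^2$. Its solutions therefore stay small if they start small enough.

Take such a nonzero solution, and set $x^k=x^\star+\alpha_k\bar u$ and $z^k=z^\star+\beta_k\bar v$. The optimality conditions of (3.1) are

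$$\begin{aligned}
-D^Tz^k-M_1(x^{k+1}-x^k)&\in\partial f(x^{k+1}),\\
D(2x^{k+1}-x^k)-M_2(z^{k+1}-z^k)&\in N_Z(z^{k+1}),
\end{aligned}$$

where $N_Z$ is the normal cone. They hold in the coordinates $\mathcal J$ and $\mathcal I$ by (3.3), and in the other coordinates by strictness. So this sequence is a run. Since $x^{k+1}-x^k=-\sigma\beta_k\bar u$, it has $\rho^2=1-\sigma^2$ and tail complexity $1/\sigma^2$.

For (3.2), the expression defining $\psi(u)$ is at most $2\langle D^Tv,x\rangle-\theta\|D^Tv\|_{M_1^{-1}}^2\le\|x\|^2_{M_1}/\theta$. ∎

Every rooted forest $F$ gives a weighted TV-$L^1$ instance with a strict solution. Let $x^\star$ be constant on clusters, with distinct values. Let $\mathcal I$ consist of all edges of $G$ inside clusters, and let $\mathcal J$ consist of the non-roots. Put $z_e^\star=w_e\operatorname{sign}(Dx^\star)_e$, where $\operatorname{sign}0=0$, and $a=D^Tz^\star$. Define

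$$f_i(t)=\begin{cases}|a_i|\,|t-x_i^\star-\operatorname{sign}a_i|,&i\in\mathcal J,\\(|a_i|+1)\,|t-x_i^\star|,&i\notin\mathcal J.\end{cases}\tag{3.4}$$

All conditions of Definition 3.2 hold. We call (3.4) *the instance of $F$*.

The next proposition shows that rooted forests also control all other instances. It is an estimate of the type in [1, 10, 12]. We prove it because we need its exact constant, including at degenerate solutions.

**Proposition 3.4.** *Every admissible pair satisfies $T(M_1,M_2)\le\max_F\|M_1^{1/2}S_FM_2^{1/2}\|^2$.*

*Proof.* See Appendix A. ∎

**Theorem 3.5.** *For every $\theta$-admissible pair and every rooted forest $F$, the instance of $F$ has a run with tail complexity at least $\theta\|P_F\|_{M_1}^2$. Moreover, for every $M_1\succ0$,*

$$T(M_1,DM_1^{-1}D^T)=K(M_1).$$

*In particular, ADMM has $T(\frac1\tau I,\tau DD^T)=n$ for all $\tau>0$.*

*Proof.* The first claim is trivial if $P_F=I$. Otherwise, apply Lemma 3.3 and (3.2) with $u=x-P_Fx$, maximize over $x$, and use Lemma 2.1.

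For $M_2=DM_1^{-1}D^T$, identity (2.1) gives $\|M_1^{1/2}S_FM_2^{1/2}\|=\|I-P_F\|_{M_1}$. Proposition 3.4 and Lemma 2.1 then yield the matching upper bound. Finally, the squared Euclidean operator norm of $P_F$ is the size of its largest cluster. ∎

So the choice of $M_2$ recommended in [11] also minimizes the true worst-case tail. It remains to choose $M_1$.

### 3.2. A lower bound for all preconditioners

We first show that a small $K(M)$ forces every connected set to have a small norm.

**Lemma 3.6.** *Let $M\succ0$, let $C\subseteq V$ be connected, and let $c\in C$. Then, for every $j\in V$,*

$$\|\mathbf 1_C\|_M\,\|\delta_j-\delta_c\|_{M^{-1}}\le2\sqrt{K(M)}.$$

*Proof.* It suffices to find $F,F'$ with $P_F-P_{F'}=\mathbf 1_C(\delta_j-\delta_c)^T$. If $j\in C$, root the cluster $C$ at $j$ in $F$ and at $c$ in $F'$.

Otherwise, let $C'$ be the component of $G-C$ containing $j$. Then $C\cup C'$ is connected. Let $F$ have the cluster $C\cup C'$ rooted at $j$. Let $F'$ have the clusters $C$ and $C'$, rooted at $c$ and $j$, respectively. ∎

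A comb contains too many connected sets for all of them to be small in a Euclidean norm.

**Theorem 3.7.** *For every $\theta$-admissible pair, some weighted TV-$L^1$ instance has a run with tail complexity at least $\theta\Lambda(G)/330$.*

*Proof.* Write $M=M_1$. By Theorem 3.5, it suffices to show $K(M)\ge\Lambda(G)/330$. Fix a comb attaining $\Lambda(G)$ and a vertex $c$ in its handle. Put $\beta=\max_j\|\delta_j-\delta_c\|_{M^{-1}}$.

Consider one tooth $v_1,\dots,v_t$. For $0\le k\le t$, let $a_k=\mathbf 1_{\{v_1,\dots,v_k\}}$. Let $\bar a$ be the mean of these vectors, and let

$$s^2=\frac1{t+1}\sum_{k=0}^t\|a_k-\bar a\|_M^2 .$$

The number $\mu_j=\bar a_{v_j}$ lies in $[0,1]$. The inner product $\langle a_k-\bar a,\delta_{v_j}-\delta_c\rangle$ equals $1-\mu_j$ for $k\ge j$, and $-\mu_j$ for $k<j$. Therefore

$$\begin{aligned}
\sum_{k=0}^t\frac{\langle a_k-\bar a,\delta_{v_j}-\delta_c\rangle}{k-j+1/2}
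&=(1-\mu_j)\sum_{d=1}^{t+1-j}\frac1{d-1/2}+\mu_j\sum_{d=1}^{j}\frac1{d-1/2}\\
&\ge\ln\big(2\min\{j,t+1-j\}+1\big).
\end{aligned}$$

As $j$ runs from $1$ to $t$, the arguments of the logarithm are $3,3,5,5,\dots$ in some order. So the sum over $j$ is at least $\ln((t+1)!)\ge\frac{t+1}2\ln(t+1)$. By Lemma 2.2, this sum is at most $\pi(t+1)s\beta$. Hence

$$s\beta\ge\frac{\ln(t+1)}{2\pi}.\tag{3.5}$$

Now form a random connected set $C$ by adding to the handle an initial segment of each tooth. The length for tooth $i$ is uniform on $\{0,\dots,t_i\}$, independently of the other teeth. Variances of independent vectors add, so $\mathbb E\|\mathbf 1_C\|_M^2\ge\sum_is_i^2$, where $s_i$ is the value of $s$ for tooth $i$. Lemma 3.6 and (3.5) give

$$4K(M)\ge\beta^2\,\mathbb E\|\mathbf 1_C\|_M^2\ge\sum_i\frac{\ln^2(1+t_i)}{4\pi^2}=\frac{\ln^22}{4\pi^2}\Lambda(G).$$

The claim follows from $16\pi^2/\ln^22<330$. ∎

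### 3.3. Choice of preconditioners

We now construct a matrix that matches Theorem 3.7.

Call a vertex a *junction* if its degree is at least three. If $G$ is a cycle, declare one vertex to be a junction. The *threads* of $G$ are the single junctions and the components that remain after all junctions are deleted. The threads partition $V$. Each is a path $v_1,\dots,v_t$ whose interior vertices $v_2,\dots,v_{t-1}$ have degree two in $G$. This gives the following property.

> **(P)** If a connected set $C$ does not lie in the interior of a thread, then each maximal segment of $C$ in that thread contains $v_1$ or $v_t$.

For a thread $H=(v_1,\dots,v_t)$, put $h_H=\lceil\log_2(1+t)\rceil$. Call $(a,b)$ a *dyadic pair* if $1\le a<b\le t$ and $b-a\in\{1,2,4,\dots\}$ divides $a$. Define the symmetric matrix $M_G$ by

$$x^TM_Gx=\sum_H\Big(x_{v_1}^2+2h_HQ_H(x)\Big),\qquad Q_H(x)=\sum_{(a,b)\text{ dyadic}}(x_{v_b}-x_{v_a})^2.\tag{3.6}$$

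This matrix is positive definite and has fewer than $5n$ nonzero entries. On an $N\times N$ grid with $N\ge3$, all threads are single vertices, so $M_G=I$ and we recover ADMM.

We say that a set $C$ *splits* $H$ if $H$ meets both $C$ and its complement.

**Lemma 3.8.** *(i) The graph $G$ has at most $12\Lambda(G)$ threads. (ii) Every connected set $C$ satisfies $\sum_{H\text{ split by }C}h_H^2\le4\Lambda(G)$.*

*Proof.* See Appendix B. ∎

**Theorem 3.9.** *The admissible pair $M_1=M_G$, $M_2=DM_G^{-1}D^T$ satisfies $T(M_1,M_2)\le224\,\Lambda(G)$.*

*Proof.* Write $\Lambda=\Lambda(G)$. For a thread $H$, let $m_H(x)=\max_{v\in H}x_v^2$, and define the square variation

$$\operatorname{Var}_H(x)=\max_{1\le i_0<\dots<i_s\le t}\ \sum_{l=1}^s(x_{v_{i_l}}-x_{v_{i_{l-1}}})^2 .$$

We first claim that

$$Q_H\le h_H\operatorname{Var}_H,\qquad\operatorname{Var}_H\le2h_HQ_H.\tag{3.7}$$

Dyadic intervals have at most $h_H$ different lengths, and those of equal length do not overlap. This gives the first inequality. Every interval $[i_{l-1},i_l]$ is a union of non-overlapping dyadic intervals, with at most two of each length. Different values of $l$ use different dyadic intervals, so Cauchy–Schwarz gives the second inequality.

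By Theorem 3.5, we must bound $\|y\|_{M_G}^2$ for $y=P_Fx$ and $\|x\|_{M_G}=1$. Since $m_H(x)\le2x_{v_1}^2+2\operatorname{Var}_H(x)$, we get from (3.6) and (3.7) that

$$\sum_H\operatorname{Var}_H(x)\le1,\qquad\sum_Hm_H(x)\le2.\tag{3.8}$$

In particular, $y_v^2\le2$ for every $v$. Lemma 3.8(i) and (3.7) then yield

$$\|y\|_{M_G}^2\le24\Lambda+2\sum_Hh_H^2\operatorname{Var}_H(y).\tag{3.9}$$

A thread contained in one cluster contributes nothing to the last sum. Let $H$ be any other thread. It is split by the clusters of both its ends.

By (P), $H$ consists of an initial segment on which $y=y_{v_1}$, then zero or more entire clusters, and then a final segment on which $y=y_{v_t}$. The middle clusters contain their own roots, and these occur in increasing order along $H$. So, in any sum defining $\operatorname{Var}_H(y)$, the increments within the middle part contribute at most $\operatorname{Var}_H(x)$. At most one increment leaves the initial segment, and at most one enters the final segment. Thus

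$$\operatorname{Var}_H(y)\le\big(\operatorname{Var}_H(x)+4m_H(x)\big)+2\big(y_{v_1}^2+y_{v_t}^2\big).\tag{3.10}$$

Multiply (3.10) by $h_H^2$ and sum over these threads. Lemma 3.8(ii) gives $h_H^2\le4\Lambda$, so by (3.8) the first bracket contributes at most $36\Lambda$.

For the remaining terms, let $\mathcal C$ be the family of clusters that contain an end of some thread, and let $r_C$ be the root of $C$. These terms contribute at most

$$4\sum_{C\in\mathcal C}x_{r_C}^2\sum_{H\text{ split by }C}h_H^2\ \le\ 16\Lambda\sum_{C\in\mathcal C}x_{r_C}^2 .$$

If $C\in\mathcal C$ has its root in a thread, then $C$ contains an end of that thread by (P). Each thread therefore contains at most two of these roots. By (3.8), $\sum_{C\in\mathcal C}x_{r_C}^2\le4$, so the contribution is at most $64\Lambda$.

Substituting into (3.9) gives $\|y\|_{M_G}^2\le24\Lambda+2(36+64)\Lambda=224\Lambda$. ∎

### 3.4. Diagonal preconditioners and fixed inner iterations

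The methods with cheap iterations face a different obstruction, namely a long induced path.

**Theorem 3.10.** *Suppose $G$ has an induced path with $L\ge3$ vertices. Every $\theta$-admissible pair of diagonal matrices has $T\ge\theta L^2/4$. PDHG, with $M_1=\frac1\tau I$ and $M_2=\tau\|D\|^2I$, has $T\le\|D\|^2n^2/2$.*

*Proof.* Write $M_1=\operatorname{diag}(\mu_i)$ and $M_2=\operatorname{diag}(\nu_e)$. Take an induced path $0,1,\dots,2d$ with $d=\lfloor(L-1)/2\rfloor$. Let $\mu',\nu'$ be the sums of the $\mu_i$ and $\nu_e$ over the subpath $0,\dots,d$. Define $\mu'',\nu''$ in the same way for $d,\dots,2d$. Since $\nu_{(i,j)}\ge\theta(1/\mu_i+1/\mu_j)$, Cauchy–Schwarz shows that both $\mu'\nu'$ and $\mu''\nu''$ are at least $\theta(d+1)^2$.

Use the instance in which this path is a cluster rooted at $0$. Then $\psi(u)=\sum_e(Du)_e^2/\nu_e$, summed over the path edges. Let $u$ start at $u_0=0$, increase by $\nu_e$ across each edge of the first half, and stay constant on the second half. We have $\psi(u)=\nu'$ and $\|u\|_{M_1}^2\ge(\nu')^2\mu''$, so Lemma 3.3 gives $T\ge\nu'\mu''$.

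Rooting the path at $2d$ gives $T\ge\nu''\mu'$. The geometric mean of the two bounds yields $T\ge\theta(d+1)^2\ge\theta L^2/4$.

For PDHG we use a Frobenius estimate, as in [5]. The squared Frobenius norm of $S_F$ is the sum of the depths of the vertices, which is at most $n^2/2$. Now apply Proposition 3.4. ∎

Next, consider iPrePDHG with $M_1=\frac1\tau I$ and $M_2=\tau DD^T$. Fix any partition of $E$ into blocks $E_1,\dots,E_l$. The $z$-subproblem in (3.1) is replaced by $p$ epochs started at $z=z^k$. Each epoch visits the blocks in order and updates all edges $e$ of the current block by

$$z_e\leftarrow\operatorname{Proj}_{[-w_e,w_e]}\big(z_e+\gamma(Dy)_e\big),\qquad y=2x^{k+1}-x^k-\tau D^T(z-z^k).\tag{3.11}$$

A single block gives the proximal-gradient method. When the blocks are matchings, as in the four-color ordering of [11], $\gamma=1/(2\tau)$ gives exact block minimization.

**Theorem 3.11.** *Suppose $G$ has an induced path with $L\ge3$ vertices. There is one weighted TV-$L^1$ instance with the following property. For all $\tau>0$, $p\ge1$, $0<\gamma\le1/(2\tau)$, and all block partitions, iPrePDHG with (3.11) has a run with tail complexity at least $L^2/(4p)$.*

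*Proof.* See Appendix C. ∎

## 4. Application to images

In this section, $G$ is the $N\times N$ grid with $N\ge3$, and $n=N^2$.

### 4.1. Weighted total variation denoising

Join consecutive odd rows by one pixel, alternately at the right and left ends. This produces an induced path with at least $n/2$ vertices. Also, $\|D\|^2\le8$. By Theorem 3.10, the best admissible diagonal pair has tail complexity between $n^2/16$ and $4n^2$.

By Theorem 3.11, $p$ times the tail complexity of iPrePDHG is at least $n^2/16$. If an epoch is charged as one PDHG iteration, iPrePDHG can therefore improve the worst-case tail of PDHG by a factor of at most $64$, for any $n$ and $p$. This is consistent with the speedups measured in [11], which concern particular images at finite accuracy.

For general pairs, the constant in Theorem 3.7 can be improved on the grid.

**Theorem 4.1.** *Every $\theta$-admissible pair has $T\ge\theta\big((N-1)^2/6-1/4\big)$. Hence no admissible pair improves on the tail complexity of ADMM by more than a factor $6+o(1)$.*

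*Proof.* Choose $\lceil N/3\rceil$ rows so that every other row is adjacent to one of them. These rows and the first column form a handle. The remaining $q\ge\frac23(N-1)^2$ pixels are single-vertex teeth.

Let $r$ be the tooth with the least $\|\delta_r\|_{M_1}$. Form a cluster $C$, rooted at $r$, from the handle, $r$, and each other tooth independently with probability $\frac12$. Then $P_F\delta_r=\mathbf 1_C$, and

$$\mathbb E\|\mathbf 1_C\|_{M_1}^2\ge\frac14\sum_{\text{teeth }i\ne r}\|\delta_i\|_{M_1}^2\ge\frac{q-1}4\|\delta_r\|_{M_1}^2 .$$

So $K(M_1)\ge(q-1)/4$, and Theorem 3.5 applies. ∎

### 4.2. Denoising with unit weights

The instances (3.4) use different weights $\lambda_i$ at different pixels. The bound $\Omega(n)$ does not need this freedom. It also holds for the model tested in [11, Sec. 4.1],

$$\underset{x}{\text{minimize}}\quad\|Dx\|_1+\|x-b\|_1.\tag{4.1}$$

**Theorem 4.2.** *Let $N\ge20$ be even. For every $\theta$-admissible pair, there is an image $b\in\{-1,0,1\}^V$ for which PrePDHG on (4.1) has a run with tail complexity at least $\theta(\lfloor N/10\rfloor^2-1)/4$.*

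*Proof.* Partition the grid into $2\times2$ cells, and choose $q=\lfloor N/10\rfloor^2$ disjoint $10\times10$ tiles made of cells. Let $C_1,\dots,C_q$ be the central $6\times6$ squares of the tiles, numbered so that $\|\mathbf 1_{C_1}\|_{M_1}$ is least.

Given $S\subseteq\{2,\dots,q\}$, call $C_j$ *raised* if $j\in S$, and put $x^\star=\sum_{j\in S}\mathbf 1_{C_j}$. Let $\mathcal I$ contain all edges except those leaving a raised square. Let $\mathcal J$ contain the pixels outside $C_1$ and the raised squares. Each cell of $\mathcal J$ shares a side with at most one raised square. Define a flow $z^\star$ as follows.

- Along each row and column of a raised square, the seven edges meeting the square carry $-1,-\frac23,-\frac13,0,\frac13,\frac23,1$ in the direction of increasing index. Each boundary edge carries one unit outward, and each pixel of the square has outflow $\frac23$.
- In a cell of $\mathcal J$ next to a raised square, two pixels already have outflow $-1$. Send one unit from one of the other two pixels to the other, half along each route around the cell.
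- In every other cell of $\mathcal J$, choose two diagonally opposite pixels. Each sends $\frac12$ to both of its neighbors in the cell.

All other edges carry zero. Every pixel of $\mathcal J$ now has outflow $\pm1$, and every other pixel has outflow $0$ or $\frac23$.

Set $b_i=(D^Tz^\star)_i$ on $\mathcal J$, and $b_i=x_i^\star$ elsewhere. Conditions 1 and 2 of Definition 3.2 hold. The components of $(V,\mathcal I)$ are the raised squares and the complement of their union, which contains $C_1$. So condition 3 holds too.

Apply Lemma 3.3 with $u=\mathbf 1_{\mathcal J}$ and $x=-\mathbf 1_{C_1}$, whose difference is constant on these components. We obtain a run with tail complexity at least $\theta\|\mathbf 1_{\mathcal J}\|_{M_1}^2/\|\mathbf 1_{C_1}\|_{M_1}^2$. For a uniformly random $S$,

$$\mathbb E\|\mathbf 1_{\mathcal J}\|_{M_1}^2\ge\frac14\sum_{j\ge2}\|\mathbf 1_{C_j}\|_{M_1}^2\ge\frac{q-1}4\|\mathbf 1_{C_1}\|_{M_1}^2 .$$

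Hence some $S$ gives the claim. ∎

### 4.3. Tuning the preconditioners

In practice, one tries several preconditioners and stepsizes on the given data and keeps the best. In the worst case, this gains at most a logarithmic factor.

**Theorem 4.3.** *There is a universal constant $c>0$ with the following property. Given any $m\ge1$ pairs that are $\theta$-admissible, there is one weighted TV-$L^1$ instance on which each pair, under each rescaling $(M_1/\tau,\tau M_2)$, has a run with tail complexity at least $c\,\theta n/\ln(2m)$.*

*Proof.* Let $k=\lceil24\ln(2m)\rceil$ and $s=\lfloor N/\lceil\sqrt k\,\rceil\rfloor$. If $s<3$, then $n/\ln(2m)$ is bounded by a universal constant, and the trivial bound $1$ suffices.

Otherwise, take $k$ disjoint $s\times s$ squares. Each contains the comb from Theorem 4.1, with $q\ge\frac23(s-1)^2$ teeth. Independently in each square, choose a uniformly random tooth $r$ as root. Form its cluster $C$ from the handle, $r$, and each other tooth independently with probability $\frac12$. These clusters define a random rooted forest $F$.

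Fix one pair and one square. With probability at least $\frac12$, at least $(q-1)/2$ other teeth $i$ satisfy $\|\delta_i\|_{M_1}\ge\|\delta_r\|_{M_1}$. Conditionally on such an $r$, the variable $X=\|\mathbf 1_C\|_{M_1}^2$ has mean at least $\frac{q-1}8\|\delta_r\|_{M_1}^2$.

By symmetry, $X$ is distributed as $\|\sum_i\varepsilon_ia_i\|^2$ for fixed vectors $a_i$ and independent uniform signs $\varepsilon_i$. Expanding gives

$$\mathbb EX^2=(\mathbb EX)^2+2\sum_{i\ne j}\langle a_i,a_j\rangle^2\le3(\mathbb EX)^2.$$

By the Paley–Zygmund inequality, $X\ge\frac12\mathbb EX$ with probability at least $\frac1{12}$.

Thus each square independently certifies $\|P_F\|_{M_1}^2\ge(q-1)/16$ with probability at least $\frac1{24}$. All $k$ squares fail with probability at most $e^{-k/24}\le1/(2m)$. By a union bound, one forest works for all $m$ pairs. Rescaling preserves both $\|P_F\|_{M_1}$ and $\theta$-admissibility. Since $q-1=\Omega(n/\ln(2m))$, Theorem 3.5 completes the proof. ∎

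## 5. Conclusion

We have determined, up to universal constants, the best worst-case tail of PrePDHG on (1.1) among fixed admissible preconditioners that do not depend on the data term. It is given by the comb number of the graph. On images, the ADMM pair used in [11] gains a factor of order $n$ over diagonal preconditioning, and only a constant factor remains to be gained. With the inner iterations of Theorem 3.11, the gain in total epochs is bounded by a constant. On paths, a multiscale pair reduces the outer iteration count from order $n$ to order $\log^2n$.

Three questions remain. (a) Can a data-independent *sequence* of preconditioners beat $\Lambda(G)$? (b) Is there a cheap inner procedure for (3.6) that preserves its rate? (c) Our slow runs start near a solution. Do the lower bounds also hold from a prescribed start, such as $(x^0,z^0)=(b,0)$?

## Appendix A. Proof of Proposition 3.4: rooted forests bound the tail

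Let $\kappa=\max_F\|M_1^{1/2}S_FM_2^{1/2}\|^2$. Admissibility and (2.1) give $\kappa\ge\max_F\|I-P_F\|_{M_1}^2\ge1$.

**Reduction to Douglas–Rachford splitting.** We use the lifting of [15]. Put

$$A=\big[\,DM_1^{-1/2},\ (M_2-DM_1^{-1}D^T)^{1/2}\,\big],\qquad\xi(x)=(M_1^{1/2}x,0).$$

Then $AA^T=M_2$ and $A\xi(x)=Dx$. Let $\tilde f(\xi(x))=f(x)$, with $\tilde f=+\infty$ off the range of $\xi$. Let $\Pi$ be the projection onto $A^TZ$. With $s^k=\xi(x^k)-A^Tz^k$, iteration (3.1) reads

$$\xi(x^{k+1})=\operatorname{Prox}_{\tilde f}(s^k),\qquad A^Tz^{k+1}=\Pi\big(2\xi(x^{k+1})-s^k\big).$$

Hence $s^{k+1}=\Phi(s^k)$, where $2\Phi-I=(I-2\Pi)\circ(2\operatorname{Prox}_{\tilde f}-I)$. The map $\Phi$ is firmly nonexpansive, and a primal-dual solution gives a fixed point. So $s^k$ converges to a fixed point $s^\star$ [2].

**The linear pieces.** At an output of $\operatorname{Prox}_{\tilde f}$, let $\mathcal J$ be the set of coordinates at which $f_i$ is locally affine. The other coordinates lie at breakpoints or at ends of the domains. Optimality along $\xi(\mathbb R^{\mathcal J})$ gives $\operatorname{Prox}_{\tilde f}(s)=Ps+c$, where $P$ is the orthogonal projector onto this subspace and $c$ comes from a finite list.

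Similarly, write an output of $\Pi$ as $A^Tz$ with $z\in Z$, and let $\mathcal I=\{e:|z_e|<w_e\}$. Then $\Pi(s)=Qs+c'$, where $Q$ projects orthogonally onto $A^T\mathbb R^{\mathcal I}$ and $c'$ comes from a finite list.

Thus $I-\Phi$ is a continuous selection of finitely many affine maps, with linear parts

$$R=\tfrac12\big(I-(I-2Q)(2P-I)\big).$$

The product of the two reflections is orthogonal. Therefore $R$ is normal, and

$$R^TR=\tfrac12(R+R^T)=(P+Q-I)^2.\tag{A.1}$$

This matrix commutes with $P$ and $Q$, and $R^TRP=PQP$.

We claim that every nonzero eigenvalue $\mu$ of $R^TR$ is at least $1/\kappa$. Since $\kappa\ge1$, we may assume $\mu<1$. If $P$ vanished on the eigenspace, then $R^TR$ would equal the projector $I-Q$ there, which is impossible. So there is an eigenvector $\xi(x)$ with $x\in\mathbb R^{\mathcal J}$, and $\|Q\xi(x)\|^2=\mu\|\xi(x)\|^2$.

Let $F$ consist of spanning trees of the components of $(V,\mathcal I)$, rooted outside $\mathcal J$ whenever possible. Then $P_Fx\in\mathbb R^{\mathcal J}$ and $(DP_Fx)_{\mathcal I}=0$. So $\xi(P_Fx)$ is fixed by $P$ and annihilated by $Q$. It therefore lies in $\ker R^TR$ and is orthogonal to $\xi(x)$. Since $S_F$ uses only coordinates in $\mathcal I$, we also have $S_FA=S_FAQ$. It follows that

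$$\|\xi(x)\|\le\|\xi(x-P_Fx)\|=\|M_1^{1/2}S_FAQ\xi(x)\|\le\sqrt{\kappa\mu}\,\|\xi(x)\|,$$

which proves the claim.

**An error bound.** For small $s$, let $\hat R(s)=(I-\Phi)(s^\star+s)$. By continuity, only affine pieces that vanish at $s^\star$ are selected near $s^\star$. So $\hat R(s)\in\{R_1s,\dots,R_qs\}$, where the $R_j$ are linear parts as above.

The function $t\mapsto\hat R(ts)/t$ on $(0,1]$ is continuous and takes finitely many values, so it is constant. We may therefore extend $\hat R$ to the whole space by positive homogeneity. The extension is firmly nonexpansive, hence maximally monotone.

Fix $s$, and let $s_t=(I+t\hat R)^{-1}s$ for $t\ge0$. This curve is continuous, and at each $t$ it agrees with one of the rational curves $(I+tR_j)^{-1}s$. Two distinct such curves agree at only finitely many $t$. So $[0,\infty)$ splits into finitely many intervals, on each of which a single $j$ applies.

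On such an interval, expand $s$ in an orthonormal eigenbasis of $R_j$, with coefficients $c_i$ and eigenvalues $\omega_i$. By (A.1), $\operatorname{Re}\omega_i=|\omega_i|^2$. Hence

$$\phi(t):=(\kappa+2t+t^2)\|\hat R(s_t)\|^2=\sum_{\omega_i\ne0}|c_i|^2\,\frac{\kappa+2t+t^2}{|\omega_i|^{-2}+2t+t^2}.$$

Each fraction is nonincreasing because $|\omega_i|^{-2}\le\kappa$. By continuity, $\phi$ is nonincreasing on $[0,\infty)$, and

$$\|s-s_t\|^2=t^2\|\hat R(s_t)\|^2\le\phi(0)=\kappa\|\hat R(s)\|^2 .$$

As $t\to\infty$, the points $s_t$ stay bounded and $\hat R(s_t)\to0$. Passing to a cluster point gives

$$\operatorname{dist}\big(s,\hat R^{-1}(0)\big)^2\le\kappa\|\hat R(s)\|^2.\tag{A.2}$$

**The rate.** Let $d_k=\operatorname{dist}(s^k-s^\star,\hat R^{-1}(0))$. For large $k$, firm nonexpansiveness of $I-\hat R$ and (A.2) give

$$d_{k+1}^2\le d_k^2-\|s^{k+1}-s^k\|^2\le(1-1/\kappa)\,d_k^2 .$$

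Finally, $\|x^{k+2}-x^{k+1}\|_{M_1}\le\|s^{k+1}-s^k\|\le d_k$. Hence $\rho^2\le1-1/\kappa$. ∎

## Appendix B. Proof of Lemma 3.8: threads and combs

(i) A single edge has one thread and a cycle has two, so we exclude these cases. Take a spanning tree with $\ell=\ell(G)$ leaves. At most $2\ell-2$ of its vertices have tree degree different from two, and they divide the tree into at most $2\ell-3$ paths. Mark these vertices and all vertices within tree distance two of them. At most $10\ell$ vertices are marked, and the unmarked ones form at most $2\ell$ paths.

Suppose an unmarked vertex $u$ lies on a non-tree edge $uv$. Let $u,a,b$ be the first three vertices of the tree path from $u$ to $v$. All three have tree degree two. Replace the edge $ab$ by $uv$, which makes $a$ a leaf. If $b=v$, no leaf is lost. If $b\ne v$, then $b$ also becomes a leaf, and only $v$ can stop being one. Both cases contradict the maximality of $\ell$.

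So the unmarked vertices have degree two in $G$, and each unmarked path lies in one thread. There are therefore at most $12\ell$ threads, and (2.2) gives the claim.

(ii) If $C$ lies in the interior of a thread, replace it by an end of that thread, which splits the same thread. We may now apply (P). In each thread that it splits, $C$ consists of an initial segment, a final segment, or both, with at least one vertex missing.

Delete from $C$ the interior vertices of these threads. This removes only pendant paths of $C$, so the remainder $C_0$ is nonempty and connected.

For a split thread $H$ with $t$ vertices, $H\setminus C_0$ is a path that starts next to $C_0$ and has $t'\ge\max\{1,t-2\}$ vertices. These paths are the teeth of a comb with handle $C_0$. If $t'=1$, then $h_H\le2$. If $t'\ge2$, then $2^{h_H}\le2t\le(1+t')^2$. In both cases $h_H\le2\log_2(1+t')$. Squaring and summing proves (ii). ∎

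## Appendix C. Proof of Theorem 3.11: a slow mode of iPrePDHG

Number the path vertices $0,\dots,L-1$, and use the instance in which the path is a cluster rooted at $0$. Then $\mathcal J=\{1,\dots,L-1\}$, and $\mathcal I$ consists of the path edges. The method does not depend on edge orientations, so we take the incidence matrix $D_0$ of the path to be $(D_0u)_e=u_e-u_{e-1}$. Deleting column $0$ gives a square matrix $B$ with $(B^{-1})_{ie}=1$ for $e\le i$, and $0$ otherwise.

**The local iteration.** Consider small $u^k=x^k-x^\star\in\mathbb R^{\mathcal J}$ and $v^k=z^k-z^\star\in\mathbb R^{\mathcal I}$. By strictness, the other coordinates stay fixed during all outer and inner steps, and no path edge is clipped.

Put $\eta=\gamma\tau\le\frac12$, and let $\Delta_j$ be the Laplacian of the path edges in $E_j$. The update (3.11) of block $j$ multiplies $y-x^\star$, which is supported on the path, by $W_j=I-\eta\Delta_j$. With $W=W_l\cdots W_1$, we obtain

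$$u^{k+1}=u^k-\tau B^Tv^k,\qquad\tau D_0^T(v^{k+1}-v^k)=(I-W^p)(2u^{k+1}-u^k).$$

Eliminating $v^k$ gives

$$u^{k+2}=Y(2u^{k+1}-u^k),\qquad Y=(W^p)_{\mathcal{JJ}}.\tag{C.1}$$

Since $B$ is invertible, every uniformly small solution of (C.1) comes from a run.

Each $W_j$ is entrywise nonnegative. By the Perron–Frobenius theorem, the spectral radius $\zeta$ of $Y$ is an eigenvalue with a real eigenvector $\bar u$. Each $W_j$ is also symmetric with spectrum in $(-1,1]$, so it strictly shortens every vector that it does not fix. Only constant vectors are fixed by all the $W_j$, and $\bar u$ vanishes at the root. Hence $\zeta<1$.

**A lower bound on $\zeta$.** Let $U_{ee'}=1$ if $e'$ is a path edge adjacent to $e$ in an earlier block, and let $U_{ee'}=0$ otherwise. If an epoch starts from $y$ and changes $z$ by $d/\tau$, then (3.11) gives $(\eta^{-1}I-U)d=D_0y$. Thus $I-W=D_0^T(\eta^{-1}I-U)^{-1}D_0$, and

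$$(I-W_{\mathcal{JJ}})^{-1}=B^{-1}(\eta^{-1}I-U)B^{-T}.$$

At most one of $U_{e,e+1}$ and $U_{e+1,e}$ is nonzero. So the $(i,j)$ entry of this matrix satisfies

$$\sum_{e\le i,\ e'\le j}(\eta^{-1}I-U)_{ee'}\ge(\eta^{-1}-1)\min\{i,j\}\ge\min\{i,j\}.$$

The symmetric matrix with entries $\min\{i,j\}$ has Rayleigh quotient $L(2L-1)/6\ge L^2/4$ at the all-ones vector. The Perron root is monotone in the entries, so $(I-W_{\mathcal{JJ}})^{-1}$ has a real eigenvalue of at least $L^2/4$. Hence $W_{\mathcal{JJ}}$ has a real eigenvalue of at least $1-4/L^2>0$. Since $Y\ge(W_{\mathcal{JJ}})^p$ entrywise, we get $\zeta>0$ and

$$\zeta\ge(1-4/L^2)^p\ge1-4p/L^2 .$$

**The slow run.** Along $\bar u$, recursion (C.1) has the nonreal characteristic roots $\zeta\pm\mathrm i\sqrt{\zeta-\zeta^2}$, whose squared modulus is $\zeta$. A sufficiently small nonzero solution is therefore a run with $\rho^2=\zeta$. Its tail complexity is $1/(1-\zeta)\ge L^2/(4p)$. ∎

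## References

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014), pp. 63–79.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[4] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[5] O. Hinder, *Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs*, arXiv:2309.03988, 2023.

[6] M. Jacobs, F. Léger, W. Li, and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., 57 (2019), pp. 1100–1123.

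[7] D. J. Kleitman and D. B. West, *Spanning trees with many leaves*, SIAM J. Discrete Math., 4 (1991), pp. 99–106.

[8] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970).

[9] A. Lewko and M. Lewko, *Estimates for the square variation of partial sums of Fourier series and their rearrangements*, J. Funct. Anal., 262 (2012), pp. 2561–2607.

[10] J. Liang, J. Fadili, and G. Peyré, *Local convergence properties of Douglas–Rachford and ADMM*, arXiv:1606.02116, 2016.

[11] Y. Liu, Y. Xu, and W. Yin, *Acceleration of primal-dual methods by preconditioning and simple subproblem procedures*, arXiv:1811.08937, 2018.

[12] H. Lu and J. Yang, *On the geometry and refined rate of primal-dual hybrid gradient for linear programming*, arXiv:2307.03664, 2023.

[13] J. Matoušek, A. Nikolov, and K. Talwar, *Factorization norms and hereditary discrepancy*, Int. Math. Res. Not., 2020, pp. 751–780.

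[14] T. Möllenhoff, Z. Ye, T. Wu, and D. Cremers, *Combinatorial preconditioners for proximal algorithms on graphs*, arXiv:1801.05413, 2018.

[15] D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Math. Program., 179 (2020), pp. 85–108.

[16] T. Pock and A. Chambolle, *Diagonal preconditioning for first order primal-dual algorithms in convex optimization*, in Proc. ICCV, 2011, pp. 1762–1769.

[17] D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numer. Algorithms, 42 (2006), pp. 309–323.

[18] Z. Ye, T. Möllenhoff, T. Wu, and D. Cremers, *Optimization of graph total variation via active-set-based combinatorial reconditioning*, in Proc. AISTATS, 2020; arXiv:2002.12236.
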